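# Compounding Variances and the Cost of Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what an agent gains by compounding variances, instead of standard deviations, when it explores an unknown Markov decision process (MDP). We attach to each tabular MDP a cost $R(T)$, which measures how cheaply $T$ episodes planned with full knowledge of the MDP can make a Gaussian posterior confident about the optimal policy. It is a finite-time counterpart of the Graves–Lai program. We give a polynomial-time algorithm that knows neither rewards nor transitions. On every MDP its regret is at most a constant times $R(1)+R(2)+R(4)+\cdots$, up to the number of episodes, plus a term that does not depend on the gaps.

We then bound $R$ using an uncertainty Bellman equation for optimal values. When optimal actions are unique, the leading term is, up to logarithms, the sum over state-action pairs of the one-step variance divided by an effective gap, with no factor of the horizon $H$. Without gaps, the horizon is replaced by the number of decisions in an episode. Additive exploration bonuses lose factors of $H$ and $\sqrt H$ against these two bounds.

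## 1 Introduction

A reinforcement learning agent pays for information by taking actions that may be suboptimal. Most agents with regret guarantees decide how much to pay by optimism: they add a confidence width to each state-action pair and plan in the resulting model. The widths are standard deviations, so adding them along a trajectory treats independent errors as if they all had the same sign (Osband & Van Roy, 2017).

O'Donoghue et al. (2018) proposed adding variances instead. Their uncertainty Bellman equation (UBE) bounds the posterior variance of the value of a fixed policy. On a chain with one decision, they argued that this saves a factor of $H$ in exploration. Later work made the equation exact (Luis et al., 2023) and proved worst-case regret bounds for bonuses of order $1/n$ (O'Donoghue, 2021; Lee & Oh, 2025).

These results do not show that the saving survives in a general MDP, and there are two reasons to doubt it. An agent maximizes over exponentially many policies, which can align the errors. It also chooses its own data, and the known instance-dependent error bounds for adaptive data add standard deviations (Madhow et al., 2023).

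We overcome both obstacles. Theorem 1 is a UBE for the optimal value: variances may be added through any number of decisions, provided each is divided by an effective gap. Theorem 2, our main result, shows that one algorithm competes on every MDP with the best data collection plan for that MDP, as judged by the full Gaussian posterior.

Finite-time gap-dependent bounds were obtained by Simchowitz & Jamieson (2019) and refined by Dann et al. (2021). Chen et al. (2025) charge each pair a worst-case variance of a whole trajectory, and divide by the smallest gap for every optimal pair. Xu et al. (2021) remove the smallest gap when optimal actions are unique, at the price of a factor $H^5$. See also Zhang et al. (2026) on variance-aware bounds. With unique optimal actions, our leading term is never larger than those of Chen et al. and Xu et al., up to logarithms, and can be polynomially smaller than both.

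Asymptotically optimal regret is described by the program of Graves & Lai (1997); see Tirinzoni et al. (2021) for episodic MDPs. The algorithms that attain it (Dong & Ma, 2023; Wagenmaker & Foster, 2023) have instance-dependent remainder terms and are not known to run in polynomial time. The closest method to ours is that of Wagenmaker et al. (2021), who minimize regret in linear and combinatorial bandits through designs with small Gaussian width. We take that idea from them. Here the feasible designs and the noise levels are both unknown, and Theorem 1 is needed to evaluate the width.

## 2 Problem formulation

The states lie in $H$ layers of at most $S$ states each. An episode starts at a fixed state $s_1$ and advances one layer per step. There are $N$ state-action pairs in total, so $N\le SAH$ if each state has at most $A$ actions. At a pair $x=(s,a)$, the reward $r$ and next state $s'$ are drawn from an unknown joint law, with transition probabilities $P_x$.

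**Assumption 1.** Rewards are nonnegative and sum to at most $1$ along every trajectory from every state.

Per-step rewards in $[0,1]$ are covered by dividing them by $H$.

Let $V^*$ and $Q^*$ be the optimal values, with $V^*=0$ after the episode ends. Fix a deterministic policy $\pi^*$ that is optimal at every state. The gap and the one-step variance of $x=(s,a)$ are
$$g(x)=V^*(s)-Q^*(x),\qquad \sigma^2(x)=\operatorname{var}\big(r+V^*(s')\mid x\big).$$

Policies are Markov and may randomize. The occupancy $d_\pi(x)$ is the probability that $\pi$ visits $x$, and $d_*=d_{\pi^*}$. Occupancies form a polytope, so a mixture of policies has the occupancy of a single policy. The suboptimality of $\pi$ is $\Delta_\pi=\langle d_\pi,g\rangle$, and
$$\operatorname{Regret}(K)=\mathbf E\sum_{k=1}^K\Delta_{\pi_k}.$$

Arithmetic on vectors is coordinatewise. We write $\zeta$ for a vector of independent standard normal variables, and $C$ for universal constants that may change from line to line.

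## 3 An uncertainty Bellman equation for optimal values

### 3.1 Posterior regret estimation

Given counts $n\ge1$, the local uncertainty is $\nu=\sigma^2/n$. Put $\xi=\sqrt\nu\,\zeta$ and
$$\Phi(n)=\mathbf E\max_\pi\,\langle d_\pi,\xi-g\rangle .$$
This is the expected regret of $\pi^*$ when the mean rewards are perturbed by $\xi$, as in a draw from a Gaussian posterior centered at the truth. The same perturbation underlies randomized value functions (Osband et al., 2019).

For convex $f$, the function $z\mapsto\mathbf Ef(z\zeta)$ is convex and even in each coordinate, so it is nondecreasing for $z\ge0$. We use this fact repeatedly. In particular, $\Phi$ is nonnegative and nonincreasing in $n$.

Call $x=(s,a)$ a *deviation* if $a\ne\pi^*(s)$. Let $d^*_x(y)$ be the probability of visiting $y$ when we start with $x$ and then follow $\pi^*$. Define $d_s^*(y)$ likewise, following $\pi^*$ from $s$. Choose $\tau\ge0$ such that $g_\tau=\max(g,\tau)$ is positive on deviations. The *effective gap* $\Gamma_\tau(y)\in(0,\infty]$ is given by
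$$\frac1{\Gamma_\tau(y)}=\max_{\text{deviations }x=(s,a)}\frac{\max\{d_x^*(y),\,d_s^*(y)\}}{g_\tau(x)} .$$

For a deviation $y$, this is $g_\tau(y)$. For any other pair, an upstream gap counts only in proportion to the probability that one of the two competing continuations reaches $y$. Let $D_\tau$ be the largest expected number of deviations with $g<\tau$ that a policy can take in one episode.

**Lemma 1.** Let $L>0$ and $b=16L\nu/\Gamma_\tau$. Let $\gamma=g_\tau/2$ on deviations and $\gamma=0$ elsewhere. Then
$$\mathbf E\max_\pi\,\langle d_\pi,\xi-b-\gamma\rangle\le2N^2e^{-L/2}.$$

The proof is in the appendix. It propagates uncertainty along $\pi^*$ and resets it to zero wherever it becomes comparable to the local gap. This reduces the maximum over all policies to at most $N$ Gaussian tail bounds.

**Theorem 1 (UBE for optimal values).** Let $u$ be the solution of
$$u_x=\frac{16L\,\nu(x)}{\Gamma_\tau(x)}+\sum_{s'}P_x(s')\,u_{s'},\qquad u_s=\max_a\Big(u_{(s,a)}-\tfrac12g(s,a)\Big),$$
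with $u=0$ after the last layer. Then
$$\Phi(n)\le u_{s_1}+\tfrac12\tau D_\tau+2N^2e^{-L/2}.$$

*Proof.* Dynamic programming gives $u_{s_1}=\max_\pi(\langle d_\pi,b\rangle-\Delta_\pi/2)$. Also $\langle d_\pi,\gamma\rangle\le(\Delta_\pi+\tau D_\tau)/2$. Hence, for every $\pi$,
$$\langle d_\pi,\xi-g\rangle\le\langle d_\pi,\xi-b-\gamma\rangle+u_{s_1}+\tfrac12\tau D_\tau .$$
Maximize over $\pi$ and apply Lemma 1. ∎

### 3.2 The cost of exploration

Running a policy $\mu$ for $T$ episodes costs $T\Delta_\mu$ and yields $Td_\mu$ visits on average. We charge both for this cost and for the uncertainty that remains:
$$R(T)=T\,\min_\mu\big[\Delta_\mu+\Phi(1+Td_\mu)\big].$$
The minimizing plan knows the MDP. It can buy information wherever it is cheapest, and it pays nothing for errors that cancel between policies. The definition involves only $P$, $g$ and $\sigma$, so it also makes sense for Gaussian rewards.

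**Proposition 1.**

(a) Let $c$ be the infimum of $\sum_\pi\omega_\pi\Delta_\pi$ over nonnegative weights on deterministic policies, subject to
$$\sum_y\frac{(d_\pi(y)-d_*(y))^2\sigma^2(y)}{\sum_{\pi'}\omega_{\pi'}d_{\pi'}(y)}\le\frac{\Delta_\pi^2}2\quad\text{for all deterministic }\pi,$$
where $0/0=0$. Then $\limsup_{T\to\infty}R(T)/\log T\le c$.

(b) Suppose transitions are known and deterministic, rewards are Gaussian with variances $\sigma^2$, and the mean rewards have independent Gaussian priors with variances $\sigma^2$. Then every agent has Bayesian regret at least $\mathbf E\,R(K)$, where $R$ is evaluated at the agent's final posterior mean.

*Proof.* (a) Take feasible weights. Give each $\pi$ a share $\omega_\pi\log T/T$ of the mixture, and give the rest to $\pi^*$. The variance $v_\pi$ of $\langle d_\pi-d_*,\xi\rangle$ is at most $\Delta_\pi^2/(2\log T)$. Therefore
$$\Phi\le\sum_{\pi:\,v_\pi>0}\sqrt{v_\pi}\,e^{-\Delta_\pi^2/(2v_\pi)}=o(1/T).$$

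(b) Identify $\pi_k$ with the path taken, so that $n=\sum_kd_{\pi_k}$. The posterior variances are $\sigma^2/(1+n)$. Given the data, the expected regret is exactly $\sum_k\Delta_{\pi_k}+K\Phi(1+n)$, with both terms computed at the posterior mean. ∎

The constant $c$ is the Graves–Lai constant for known transitions and Gaussian rewards. We can now state the main result.

**Theorem 2 (Regret).** On every MDP satisfying Assumption 1 and for every $K$, Algorithm 1 satisfies
$$\operatorname{Regret}(K)\le C\sum_{j\ge0:\;2^j\le K}R(2^j)+C\,HSN^2\log^4(2NK).$$
The algorithm is given only the state and action sets, and runs in time polynomial in $N$ and $K$.

The proof is in Section 5. Theorem 1 turns this guarantee into explicit bounds.

**Corollary 1.** Let $L=10\log(2NK)$ and $W=\sum_y\sigma^2(y)$. Suppose a trajectory contains at most $D$ states with more than one action. Apart from the additive term $CHSN^2L^4$, the regret of Algorithm 1 is at most $C$ times each of the following:

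(a) $\displaystyle L^2\sum_y\frac{\sigma^2(y)}{\Gamma_\tau(y)}+K\tau D_\tau$, for every admissible $\tau$;

(b) $\sqrt{LKWD}$;

(c) $\sqrt{LKN}$.

*Proof.* Suppose that weights $w\ge0$ and a number $\delta$ satisfy
$$\Phi(n)\le\max_\pi\big[\langle d_\pi,w/n\rangle-\tfrac12\Delta_\pi\big]+\delta\quad\text{for all }n\ge1.\tag{1}$$
Following the argument of Kiefer & Wolfowitz (1960), let $\mu$ maximize the concave function $\langle w,\log(1+Td_\mu)\rangle-T\Delta_\mu/2$ of its occupancy. With $n=1+Td_\mu$, first-order optimality gives, for all $\pi$,
$$\langle d_\pi,w/n\rangle-\tfrac12\Delta_\pi\le\langle d_\mu,w/n\rangle-\tfrac12\Delta_\mu\le\|w\|_1/T-\tfrac12\Delta_\mu .$$
Taking $\pi=\pi^*$ shows that $\Delta_\mu\le2\|w\|_1/T$. Thus (1) implies $R(T)\le2\|w\|_1+T\delta$.

Theorem 1 gives (1) with $w=16L\sigma^2/\Gamma_\tau$ and $\delta=\tau D_\tau/2+1/K$. Summing over $T=2^j$ proves (a). Since $\Gamma_\tau\ge\tau$ and $D_\tau\le D$, optimizing $\tau$ for each $T$ gives $R(T)\le8\sqrt{LTWD}+1$. This proves (b).

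For (c), the martingale increments $r_h+V^*(s_{h+1})-Q^*(x_h)$ sum to $\sum_hr_h+\sum_hg(x_h)-V^*(s_1)$. The expected remaining sum of gaps is at most $1$ from any pair, so $\mathbf E(\sum_hg(x_h))^2\le2$. It follows that $\langle d_\pi,\sigma^2\rangle\le6$.

If $\|\zeta\|_\infty^2\le2L$, then $\xi\le\rho\sigma^2+L/(2\rho n)$ for any $\rho>0$. The complementary event contributes at most $1/K$ to $\Phi$. So (1) holds with $w=L/(2\rho)$ and $\delta=6\rho+1/K$, which gives $R(T)\le5\sqrt{LTN}+1$. ∎

With unique optimal actions we may take $\tau=0$. Let $g_{\min}$ be the smallest positive gap. Then
$$\sum_y\frac{\sigma^2(y)}{\Gamma_0(y)}\le\min\Bigg\{\sum_y\frac{\sigma^2(y)}{\max(g(y),g_{\min})},\ \sum_{\text{deviations }x=(s,a)}\frac{\langle d_x^*+d_s^*,\sigma^2\rangle}{g(x)}\Bigg\}.$$
The last numerator is a sum of two return variances, so it is at most $1/2$. The left side can be much smaller than both expressions. A small gap affects only the pairs downstream of it, and a noisy region shared by many deviations is charged once.

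Bound (b) is tight up to logarithms for $D$ two-armed Bernoulli bandits in series. After rescaling rewards, bound (c) is the minimax rate $\sqrt{H^3SAK}$ (Domingues et al., 2021), again up to logarithms.

### 3.3 Comparison to additive exploration bonuses

Consider a bounded version of the chain of O'Donoghue et al. (2018). One root action pays a known reward $1/2+\Delta$, with $\Delta\le1/16$. The other enters a chain of $H$ states, the $h$th of which pays $\operatorname{Bernoulli}(p_h)/H$.

Call an agent *additive* if it keeps an index $I_h$ for each chain state and enters the chain whenever $\sum_hI_h>1/2+\Delta$. We require the indices to be valid. That is, for every $p$, with probability at least $0.99$, we have $I_h\ge p_h/H$ for all $h$ at all times.

**Proposition 2.** When every $p_h=1/2$, each additive agent has regret at least $\min(K\Delta,1/\Delta)/C$.

*Proof.* Let $n=\lfloor1/(4000\Delta^2)\rfloor$. Let $E_h$ be the event that $I_h\ge(1/2+4\Delta)/H$ as long as the chain has been run at most $n$ times. If only $p_h$ is raised to $1/2+4\Delta$, then $E_h$ has probability at least $0.99$.

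Each run contributes at most $64\Delta^2$ to the relative entropy between the two problems. By Pinsker's inequality, $E_h$ has probability at least $0.9$ in the original problem. By Markov's inequality, with probability at least $0.79$ all indices are valid and at least half of the events $E_h$ hold. Then $\sum_hI_h\ge1/2+2\Delta$ until the chain has been run $\min(K,n+1)$ times. ∎

Here $W=1/(4H)$ and $D=1$, so our leading terms are $L^2/(H\Delta)$ and $\sqrt{LK/H}$. For $\Delta=K^{-1/2}\le H^{-4}$, bound (a) beats every additive agent by a factor of $H$ and bound (b) by $\sqrt H$, up to logarithms. Corollary 1 extends this way of adding uncertainty to MDPs that branch, merge and have decisions at every step.

## 4 Estimating the local uncertainty

The agent works in epochs with parameters $T=1,2,4,\dots$. An epoch starts with estimates $\hat g,\hat\sigma\in[0,1]^N$, which stay fixed until it ends. Let $\beta$ be a sufficiently large universal integer. Within an epoch, set
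$$L=10\log(2NT),\qquad m=8SL,\qquad M=\beta mNL,\qquad B=\beta^2HM/m .$$

**Stopped model.** The epoch begins with scouting episodes, which produce counts $n$ and empirical transitions $\tilde P$. In this model, we stop a trajectory just after it visits $x$ with probability
$$q(x)=m/\max(m,n(x)).$$
Let $\tilde d_\pi$ be the resulting occupancy. The stopping probability $\tilde\kappa_\pi=\langle\tilde d_\pi,q\rangle$ measures how poorly the dynamics of $\pi$ are known.

**Plan.** The planned counts and the estimated cost of a policy $\mu$ are
$$n_\mu=n+M+T\tilde d_\mu+T\tilde\kappa_\mu,\qquad J(\mu)=\langle\tilde d_\mu,\hat g\rangle+\mathbf E\max_\pi\Big\langle\tilde d_\pi,\frac{\hat\sigma\zeta}{7\sqrt{n_\mu}}-\hat g\Big\rangle .$$
The term $T\tilde\kappa_\mu$ credits a stopped trajectory with a visit to every pair. As in Kearns & Singh (2002), either the plan is accurate or running it improves the model.

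Minimizing $J$ is a convex problem. The variables are $\tilde d_\mu$, which ranges over a flow polytope, and scales $z\in[0,1]^N$ with $z\ge\hat\sigma/(7\sqrt{n_\mu})$. This constraint is convex because $n_\mu$ is affine in $\tilde d_\mu$. Replacing the noise in $J$ by $z\zeta$ leaves the minimum unchanged, by monotonicity.

The integrand is bounded by $H(1+\|\zeta\|_\infty)$ and is $H\|\zeta\|_\infty$-Lipschitz in $z$ for the sup norm. By a union bound over a net, an average over polynomially many draws of $\zeta$ is uniformly within $1/(4T)$ of the expectation, except with probability $e^{-L}$. Dynamic programming gives the values and subgradients of this average. Thus $J$ can be minimized to within $1/T$ in polynomial time.

**Fresh estimates.** When scouting ends with a plan $\mu$, call $x$ *known* if $n(x)\ge M$. The agent then gathers new data, running the plan and replaying its scouting policies. Replay removes the dependence between policies and noise, as in the shadow datasets of Madhow et al. (2023).

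Build an empirical MDP from the first $\ell(x)=\lceil\beta^2n_\mu(x)\rceil$ new outcomes at each known pair. Every other pair ends the episode with reward zero. The optimal values $\hat V,\hat Q$ of this MDP lie in $[0,1]$ by Assumption 1. Set $\hat g'(s,a)=\hat V(s)-\hat Q(s,a)$, and let $\hat\sigma'(x)$ be the standard deviation of $r+\hat V(s')$ at $x$ in this MDP.

## 5 Learning with unknown dynamics

**Algorithm 1.** Start with $\hat g=\hat\sigma=0$. For $T=1,2,4,\dots$, set $n=0$ and do the following.

1. Find $\lambda$ maximizing $B\tilde\kappa_\lambda-\langle\tilde d_\lambda,\hat g\rangle$ by dynamic programming. If $\tilde\kappa_\lambda>M/T$, run $\lambda$ for one scouting episode, update $n$ and $\tilde P$, and repeat step 1.
2. Find $\mu$ minimizing $J$ to within $1/T$. If $\tilde\kappa_\mu>M/T$, run $\mu$ for one scouting episode, update $n$ and $\tilde P$, and return to step 1.
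3. Run $\mu$ for $\beta^3T$ episodes, and replay the policy of each scouting episode $\beta^3$ times.
4. Replace $\hat g,\hat\sigma$ by the estimates $\hat g',\hat\sigma'$ computed from step 3.

If scouting reaches $T$ episodes, or step 3 visits some known $x$ fewer than $\ell(x)$ times, end the epoch and set $\hat g=\hat\sigma=0$.

Estimates need to be accurate only relative to the cost of the policies that use them. We therefore measure their error by
$$\varepsilon=\max_\pi\Big[\,\big|\langle d_\pi,\hat g\rangle-\Delta_\pi\big|+\frac{\langle d_\pi,(\hat\sigma-\sigma)^2\rangle}{\beta H}-\frac{\Delta_\pi}2\Big].\tag{2}$$
We always have $0\le\varepsilon\le3H$.

**Lemma 2.** Suppose an epoch starts with error $\varepsilon$ and ends with error $\varepsilon'$. Conditionally on earlier epochs,
$$\mathbf E[\text{regret of the epoch}]\le C\beta^3\big(R(T)+T\varepsilon+BM\big),$$
$$\mathbf E[T\varepsilon']\le\frac C\beta\big(R(T)+T\varepsilon+BM\big),$$
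where $C$ does not depend on $\beta$.

The proof is in the appendix.

*Proof of Theorem 2.* Fix $\beta\ge4C$. Let $a_j$ be $2^j$ times the expected error at the start of the epoch with $T=2^j$, and let $c_j=R(2^j)+BM$ for that epoch. Lemma 2 gives $a_{j+1}\le(a_j+c_j)/2$, and $a_0\le3H$. Hence $\sum_ja_j\le6H+\sum_jc_j$ over any initial range of epochs.

Each epoch lasts at least $T$ episodes, so only those with $T\le K$ begin within the first $K$ episodes. Cutting the last epoch short can only reduce regret. Now sum the first bound of Lemma 2, using $BM=8\beta^4HSN^2L^3$. The running time follows from Section 4. ∎

## 6 Conclusion

Variances can be compounded through the decisions of an arbitrary tabular MDP, and a polynomial-time agent can turn this into lower regret without knowing the dynamics. The agent competes with the best plan for the MDP it faces, and an uncertainty Bellman equation bounds the cost of that plan by one-step variances over effective gaps.

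Three limitations remain. Our gap-dependent term carries two logarithms and our additive term four, so the improvement is in finite time and not in the limit $K\to\infty$ for a fixed MDP. Exact ties between optimal policies can make $R(T)$ of order $\sqrt T$, although optimistic agents have logarithmic regret in that case. Finally, we do not prove that $R(T)$ is a lower bound for every agent on every MDP at finite $T$.

## References

- Chen, Zhou, Zhang, Fazel and Du (2025). Sharp gap-dependent variance-aware regret bounds for tabular MDPs. arXiv:2506.06521.
- Cover and Thomas (2006). *Elements of Information Theory*, 2nd edition.
- Dann, Marinov, Mohri and Zimmert (2021). Beyond value-function gaps. arXiv:2107.01264.
- Domingues, Ménard, Kaufmann and Valko (2021). Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT.
- Dong and Ma (2023). Asymptotic instance-optimal algorithms for interactive decision making. ICLR.
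- Graves and Lai (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*
- Kearns and Singh (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning*.
- Kiefer and Wolfowitz (1960). The equivalence of two extremum problems. *Canad. J. Math.*
- Ledoux and Talagrand (1991). *Probability in Banach Spaces*.
- Lee and Oh (2025). Minimax optimal reinforcement learning with quasi-optimism. arXiv:2503.00810.
- Luis, Bottero, Vinogradska, Berkenkamp and Peters (2023). Model-based epistemic variance of values for risk-aware policy optimization. arXiv:2312.04386.
- Madhow, Qiao, Yin and Wang (2023). Offline policy evaluation for reinforcement learning with adaptively collected data. arXiv:2306.14063.
- Maurer and Pontil (2009). Empirical Bernstein bounds and sample variance penalization. COLT.
- O'Donoghue (2021). Variational Bayesian reinforcement learning with regret bounds. NeurIPS.
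- O'Donoghue, Osband, Munos and Mnih (2018). The uncertainty Bellman equation and exploration. ICML.
- Osband and Van Roy (2017). Why is posterior sampling better than optimism for reinforcement learning? ICML.
- Osband, Van Roy, Russo and Wen (2019). Deep exploration via randomized value functions. *JMLR*.
- Simchowitz and Jamieson (2019). Non-asymptotic gap-dependent regret bounds for tabular MDPs. arXiv:1905.03814.
- Tirinzoni, Pirotta and Lazaric (2021). A fully problem-dependent regret lower bound for finite-horizon MDPs. arXiv:2106.13013.
- Wagenmaker and Foster (2023). Instance-optimality in interactive decision making: toward a non-asymptotic theory. COLT.
- Wagenmaker, Katz-Samuels and Jamieson (2021). Experimental design for regret minimization in linear bandits. AISTATS.
- Xu, Ma and Du (2021). Fine-grained gap-dependent bounds for tabular MDPs via adaptive multi-step bootstrap. arXiv:2102.04692.
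- Zhang, Xue and Zheng (2026). Variance-aware fine-grained gap-dependent bounds for online reinforcement learning. arXiv:2610.04752.

## Appendix

### Proof of Lemma 1

Write $x_s=(s,\pi^*(s))$. Let $\gamma_s$ be the least value of $\gamma$ over the deviations at $s$, or $\infty$ if there are none. Working backward from zero after the last layer, define deterministic vectors $e_x,e_s$ and numbers $v_x$ by
$$e_x=\mathbf 1_x+\sum_{s'}P_x(s')e_{s'},\qquad v_x=\langle e_x,b\rangle,\qquad e_s=\begin{cases}e_{x_s}&\text{if }v_{x_s}\le\gamma_s/4,\\0&\text{otherwise.}\end{cases}$$
By induction, $0\le e_x\le d_x^*$. Put $Z_x=\langle e_x,\xi\rangle$.

For a deviation $x$, the definition of $\Gamma_\tau$ gives $\nu d_x^*\le\gamma(x)b/(8L)$. Therefore
$$\operatorname{var}Z_x=\langle e_x^2,\nu\rangle\le\gamma(x)v_x/(8L).$$
In the same way, $\operatorname{var}Z_{x_s}\le\gamma_sv_{x_s}/(8L)$ when $\gamma_s<\infty$. Except with probability $2Ne^{-L}$, all these variables satisfy
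$$|Z_x|\le\tfrac12\sqrt{\gamma(x)v_x},\qquad|Z_{x_s}|\le\tfrac12\sqrt{\gamma_sv_{x_s}}.\tag{3}$$

Let $U(s)=\langle e_s,\xi-b\rangle$. We claim that (3) implies, for every $x=(s,a)$,
$$(\xi-b-\gamma)(x)+\sum_{s'}P_x(s')U(s')=Z_x-v_x-\gamma(x)\le U(s).$$
There are three cases.

- If $x=x_s$ and $v_x\le\gamma_s/4$, equality holds.
- If $x=x_s$ and $v_x>\gamma_s/4$, then (3) gives $Z_x\le v_x$, while $U(s)=0$.
- If $x$ is a deviation, then $Z_x-v_x\le\gamma(x)/16$ by (3). Either $U(s)=0$, or $v_{x_s}\le\gamma_s/4$ and $|Z_{x_s}|\le\gamma_s/4$. In both cases $U(s)\ge-\gamma(x)/2$, which suffices.

Backward induction now gives
$$\max_\pi\langle d_\pi,\xi-b-\gamma\rangle\le U(s_1)\le\langle e_{s_1},\xi\rangle.$$
When (3) fails, the maximum exceeds $\langle e_{s_1},\xi\rangle$ by at most $\|\xi\|_1$. The linear term has mean zero and $\nu\le1$. By Cauchy–Schwarz, the expected maximum is at most $N\sqrt{2Ne^{-L}}$. ∎

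### Comparing occupancies

**Lemma 3.** Let $q\in[0,1]^N$, and suppose $\operatorname{KL}(P'_x\|P_x)\le q(x)/4$ wherever $q(x)<1$. Elsewhere $P'$ is arbitrary and may end the episode. Fix a policy with true, unstopped occupancy $d$. Let $\kappa,\kappa'$ be its stopping probabilities under $P,P'$, and let $d'$ be its occupancy under $P'$, with or without stopping. Then:

(i) $\kappa'/4\le\kappa\le9\kappa'/4$ and $\langle d,q\rangle\le H\kappa$.

(ii) With stopping, $d\le2d'+3\kappa'$ and $d'\le2d+\kappa'/2$.

(iii) For $|f|\le1$,
$$|\langle d-d',f\rangle|\le C\sqrt{H\kappa\,\min\{\langle d,f^2\rangle,\langle d',f^2\rangle\}}+CH\kappa .$$

*Proof.* Write $\mathsf h(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. By the chain rule, the relative entropy of the stopped trajectory law under $P'$ with respect to that under $P$ is at most $\kappa'/4$. Their distance $\mathsf h$ is therefore at most $\sqrt{\kappa'}/2$.

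This distance bounds the difference between the square roots of the probabilities of any event. The event of stopping gives the first part of (i). The event of visiting $x$ gives (ii), since stopping lowers a true visit probability by at most $\kappa$. Each layer contributes at most $\kappa$ to $\langle d,q\rangle$, which completes (i).

Removing the stopping changes a law by at most $\kappa$ or $\kappa'$ in total variation. Thus the trajectory laws $p,p'$ underlying $d,d'$ satisfy $\mathsf h(p,p')\le C\sqrt\kappa$. Use the identity
$$p-p'=2\sqrt p\,(\sqrt p-\sqrt{p'})-(\sqrt p-\sqrt{p'})^2.$$
For $F=\sum_hf(x_h)$, it gives $|\mathbf E_pF-\mathbf E_{p'}F|\le2\mathsf h\sqrt{\mathbf E_pF^2}+H\mathsf h^2$. Finally, $\mathbf E_pF^2\le H\langle d,f^2\rangle$, and we may exchange $p$ and $p'$. ∎

We use two consequences. If $0\le f\le1$, then each of $\langle d,f\rangle$ and $\langle d',f\rangle$ is at most twice the other plus $CH\kappa$. If $f^2\le q$, they differ by at most $CH\kappa$.

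### Proof of Lemma 2

Constants in this proof do not depend on $\beta$. Put
$$\eta=BM/T,\qquad\psi_\pi=\Delta_\pi+\varepsilon+\eta .$$
Note that $B\ge\beta^3H^2$ and $\eta\ge\beta/T$. Let $\kappa_\pi$ be the stopping probability for $q$ under the true transitions.

We use three standard facts. Each fails with probability at most $Ce^{-L}$.

- **(F1)** The empirical law of $\ell$ independent draws from a law on $S$ points has relative entropy at most $(S\log(\ell+1)+L)/\ell$ with respect to that law (Cover & Thomas, 2006, Theorem 11.2.1).
- **(F2)** For adapted $Y_k\in[0,1]$ with conditional means $y_k$, all partial sums satisfy $\sum Y_k\le2\sum y_k+L$ and $\sum y_k\le2\sum Y_k+2L$. This is Ville's inequality for the supermartingales $\exp\sum(Y_k-2y_k)$ and $\exp\sum(y_k/2-Y_k)$.
- **(F3)** For $\ell\ge2$ independent draws from a law on $[0,1]$, the empirical mean has error at most $\sqrt{L/\ell}$, by Hoeffding's inequality. The empirical standard deviation has error at most $C\sqrt{L/\ell}$ (Maurer & Pontil, 2009, Theorem 10).

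Give each pair two independent infinite lists of outcomes, one read during scouting and the other during step 3.

The exceptional events below, including failures of the optimizer, have total probability at most $CNTe^{-L}$. An epoch has at most $3\beta^3T$ episodes and $\varepsilon'\le3H$, so these events are covered by the terms $BM$ in the lemma. Likewise, the event $\|\zeta\|_\infty^2>2L$ changes each Gaussian expectation by at most $C/T$, because its integrand is bounded by $CH(1+\|\zeta\|_\infty)$.

**Step 1: scouting ends.** Apply (F1) to every pair and every count up to $T$. Since $m=8SL$, Lemma 3 applies to $\tilde P$ throughout scouting.

Let $Y_k=\min\{1,\sum_hq(x_h)\}$ in scouting episode $k$, using the current $q$. Its conditional mean is at least $\kappa_{\pi_k}$. Each pair is visited at most once per episode, so $\sum_kY_k\le N(1+m(1+\log T))$. By (F2) and Lemma 3(i),
$$\sum_k\tilde\kappa_{\pi_k}\le CmNL\le M.\tag{4}$$
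Every term exceeds $M/T$, so scouting takes fewer than $T$ episodes.

**Step 2: the first policy.** By Lemma 3 and (2), $\langle\tilde d_{\pi^*},\hat g\rangle\le2\varepsilon+CH\tilde\kappa_{\pi^*}$. Comparing $\lambda$ with $\pi^*$ therefore gives $\langle\tilde d_\lambda,\hat g\rangle\le B\tilde\kappa_\lambda+2\varepsilon$. A second use of Lemma 3 and (2) yields
$$\Delta_\lambda\le C(B\tilde\kappa_\lambda+\varepsilon).\tag{5}$$

Whenever the algorithm reaches step 2, we have $B\tilde\kappa_\lambda\le\eta$. Optimality of $\lambda$ then gives, for every $\pi$,
$$B\tilde\kappa_\pi\le\langle\tilde d_\pi,\hat g\rangle+\eta\le3\Delta_\pi+2\varepsilon+CH\tilde\kappa_\pi+\eta .$$
After absorbing $CH\tilde\kappa_\pi$, we obtain
$$B\kappa_\pi\le C\psi_\pi.\tag{6}$$

**Step 3: the plan.** Suppose (6) holds, and fix any candidate plan $\mu$. Put $\theta=\sigma\zeta/(7\sqrt{n_\mu})$, and define $\hat\theta$ in the same way with $\hat\sigma$. When $\|\zeta\|_\infty^2\le2L$, we have $\zeta^2/n_\mu\le q$. Lemma 3, (2) and (6) give
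$$|\langle\tilde d_\pi-d_\pi,\hat g\rangle|+|\langle\tilde d_\pi-d_\pi,\hat\theta\rangle|\le C\psi_\pi/\beta .$$
By Cauchy–Schwarz,
$$\langle d_\pi,|\hat\theta-\theta|\rangle\le\sqrt{\beta H\psi_\pi\cdot H\kappa_\pi}\le C\psi_\pi/\beta .$$
Combining these with (2), for large $\beta$,
$$\big|\langle\tilde d_\pi,\hat\theta-\hat g\rangle-\langle d_\pi,\theta\rangle+\Delta_\pi\big|\le\tfrac34\Delta_\pi+2(\varepsilon+\eta).$$

Apply this inside the expectation in $J$, and with $\zeta=0$ to the first term of $J$. Since $49/16\ge3$,
$$\tfrac14\Delta_\mu+2\Phi(196n_\mu)-C(\varepsilon+\eta)\le J(\mu)\le2\Delta_\mu+\tfrac14\Phi(3n_\mu)+C(\varepsilon+\eta).$$
Lemma 3(ii) gives $3n_\mu\ge1+Td_\mu$. Apply the upper bound to the minimizer in $R(T)$ and the lower bound to the chosen plan. The chosen plan therefore satisfies
$$\Delta_\mu+\Phi(196n_\mu)\le C\big(R(T)/T+\varepsilon+\eta\big).\tag{7}$$

By (4), (5) and (7), scouting has regret at most $C(R(T)+T\varepsilon+BM)$. Replay multiplies this by $\beta^3$, and (7) also bounds the $\beta^3T$ runs of the final plan. This proves the first claim of the lemma.

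**Step 4: the new data.** Condition on the scouting phase. For a known pair, (F2) gives $n(x)\le4\sum_kd_{\pi_k}(x)$. Using Lemma 3(ii) and $T\tilde\kappa_\mu\le M\le n(x)$,
$$n_\mu(x)\le4n(x)+2Td_\mu(x)\le16\Big(\sum_kd_{\pi_k}(x)+Td_\mu(x)\Big).$$
By (F2), step 3 of the algorithm visits $x$ at least $\beta^3n_\mu(x)/32-L\ge\ell(x)$ times.

Define the empirical MDP from the first $\ell(x)$ entries of the second lists, which are independent across pairs. Write $\hat P$ for its transitions and $\hat d_\pi$ for its occupancies.

Let $q^+=q$ on known pairs and $q^+=1$ elsewhere. By (F1) and $\ell\ge n$, Lemma 3 applies to $\hat P$ with $q^+$. Since $q\le q^+\le(M/m)q$, the true stopping probability $\kappa^+_\pi$ is at most $(M/m)\kappa_\pi$. Thus (6) gives
$$\langle d_\pi,q^+\rangle\le H\kappa_\pi^+\le C\psi_\pi/\beta^2.\tag{8}$$

Let $\chi(x)$ be the mean of $r+V^*(s')$ at $x$ in the empirical MDP, minus $Q^*(x)$. By (F3), $\chi^2\le q^+$. Let $\chi^\circ$ equal $\chi$ on known pairs and zero elsewhere.

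**Step 5: Gaussian comparison.** Put $\alpha=84/\beta$ and
$$f(\theta)=\max_\pi\big[\langle d_\pi-d_*,\theta\rangle-\alpha\Delta_\pi\big],\qquad\Xi=f(\chi^\circ)+f(-\chi^\circ).$$
The function $f$ is convex and nonnegative. We bound $\mathbf E\,\Xi$ by Gaussian symmetrization (Ledoux & Talagrand, 1991), averaging over the second lists without conditioning on any event of Step 4.

Let $X_1,\dots,X_\ell$ be the samples of $r+V^*(s')$ at a known pair, and let $X_i'$ be independent copies. By Jensen's inequality, replacing $\pm\chi^\circ(x)$ with $\sum_i(X_i-X_i')/\ell$ does not decrease $\mathbf Ef$. The summands are symmetric. So, by Jensen's inequality again, we may multiply each by an independent standard normal variable divided by its mean absolute value, which exceeds $2/3$. This gives
$$\mathbf Ef(\pm\chi^\circ)\le\mathbf Ef(z\zeta),\qquad z(x)=\frac3{2\ell}\Big(\sum_i(X_i-X_i')^2\Big)^{1/2},$$
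where $z$ is independent of $\zeta$ and vanishes on pairs that are not known.

By (F2), the sum of squares is at most $4\ell\sigma^2(x)+L$. By monotonicity, we may replace $z$ with
$$\frac\alpha2\cdot\frac{\sigma}{\sqrt{196n_\mu}}+\frac{2\sqrt L}{n_\mu}.$$
When $\|\zeta\|_\infty^2\le2L$, the second term contributes at most $\langle d_\pi+d_*,q\rangle\le C\psi_\pi/\beta^2$, by (8). Half of the penalty $\alpha\Delta_\pi$ absorbs its dependence on $\pi$. The first term, with the other half of the penalty, contributes $(\alpha/2)\Phi(196n_\mu)$. By (7),
$$\mathbf E\,\Xi\le\frac C\beta\big(R(T)/T+\varepsilon+\eta\big).\tag{9}$$

**Step 6: the new gaps.** Let $\hat V^\pi$ be the value of $\pi$ in the empirical MDP. Telescoping $V^*$ along a trajectory gives
$$\hat V^\pi(s_1)-V^*(s_1)=\langle\hat d_\pi,\chi-g\rangle .$$
By Lemma 3 and (8), replacing $\hat d_\pi$ with $d_\pi$ and then $\chi$ with $\chi^\circ$ costs at most $C\psi_\pi/\beta$. Hence
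$$\big|\hat V^\pi(s_1)-V^*(s_1)-\langle d_*,\chi^\circ\rangle+\Delta_\pi\big|\le\Xi+C\psi_\pi/\beta .$$
Maximize over $\pi$, using $\pi^*$ for the lower bound. For $\beta\ge C$,
$$\big|\hat V(s_1)-V^*(s_1)-\langle d_*,\chi^\circ\rangle\big|\le\Xi+C(\varepsilon+\eta)/\beta .$$

Since $\langle\hat d_\pi,\hat g'\rangle=\hat V(s_1)-\hat V^\pi(s_1)$, subtraction gives $|\langle\hat d_\pi,\hat g'\rangle-\Delta_\pi|\le2\Xi+C\psi_\pi/\beta$. Applying Lemma 3(iii) and (8) once more,
$$|\langle d_\pi,\hat g'\rangle-\Delta_\pi|\le C\,\Xi+C\psi_\pi/\beta.\tag{10}$$

**Step 7: the new variances.** Put $G=\hat V-V^*$. The triangle inequality for standard deviations and (F3) give
$$(\hat\sigma'(x)-\sigma(x))^2\le2\operatorname{var}_{\hat P_x}G+Cq^+(x).$$
For $x=(s,a)$ we have $G(s)-\hat P_xG=(\hat g'-g+\chi)(x)$. In the empirical MDP, the martingale increments $G(s_{h+1})-\hat P_{x_h}G$ therefore sum to $\sum_h(\hat g'-g+\chi)(x_h)-G(s_1)$. Taking variances,
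$$\sum_x\hat d_\pi(x)\operatorname{var}_{\hat P_x}G\le3H\langle\hat d_\pi,\hat g'+g+q^+\rangle\le CH(\Xi+\psi_\pi).$$
The last inequality uses Step 6, Lemma 3 and (8). A final application of Lemma 3 gives
$$\langle d_\pi,(\hat\sigma'-\sigma)^2\rangle\le CH(\Xi+\psi_\pi).\tag{11}$$

Substitute (10) and (11) into (2). For large $\beta$, the term $\Delta_\pi/2$ absorbs $C\Delta_\pi/\beta$, leaving
$$\varepsilon'\le C\,\Xi+C(\varepsilon+\eta)/\beta .$$
Taking expectations and using (9) proves the second claim. ∎
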